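# How Hard Is It to Compete with GenAI? Short Proofs for Dynamic Content Creation

Claude

*Autonomous unpublished manuscript*

## Abstract

Esmaeili, Lim, Bhawalkar, Feng, Wang and Xu model a human creator whose contents train the generative AI (GenAI) she competes with. Their main theorem says that, when contents lose value over time, her optimal strategy cannot be found in polynomial time unless the randomized exponential time hypothesis fails. Their proof uses two separate reductions, both resting on a lower bound for pinwheel scheduling. We replace this chain by one short reduction from Hamiltonian cycle, analyzed by one telescoping sum. It gives NP-hardness even when all topics share their cost, discounting factor and shrinkage function simultaneously. We also give a short proof of their main result for contents that keep their value, and reduce its running time from $O(Tk^3)$ to $O(Tk)$.

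## 1 Introduction

A creator who publishes on an online platform earns attention today, but also supplies training data to the GenAI she will face tomorrow. Her choice of topics is therefore a planning problem. Esmaeili et al. [4] formalized this problem and found that its complexity depends on whether data become stale. It is intractable in *time-sensitive* domains such as news, and tractable over long horizons in *time-insensitive* domains such as history. Both proofs are long. This paper gives direct arguments for both results.

### 1.1 Our Contributions

**(1)** Section 3 gives a new proof of the hardness theorem [4, Theorem 3.1]. That theorem has two cases: common cost and discounting factor, and common cost and shrinkage function. Our instances lie in both classes, so one reduction suffices. The only outside result we use is that deciding whether a directed or undirected graph has a Hamiltonian cycle is NP-complete [6].

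**(2)** Section 4 gives a new proof of the long-horizon theorem [4, Theorem 4.4]. We sort all possible pulls into one list and bound each strategy by the records it sets in that list. This replaces the exchange lemmas and the induction over epochs in the original proof.

The main text contains the constructions and ideas, and the appendices contain complete proofs. We do not revisit the approximation results of [4].

### 1.2 Additional Related Work

The only earlier proof of the hardness theorem that we know is the original one. It starts from the lower bound of Jacobs and Longo [5] for dense pinwheel scheduling, as transferred to blocking bandits by Basu et al. [3]. It then simulates blocking twice. One simulation rescales the shrinkage functions. The other computes discounting factors as approximate polynomial roots and controls the resulting errors.

Dense pinwheel scheduling was recently proved NP-complete by Kleinberg and Mishra [7], and strongly NP-complete by Kobayashi, Lin and Swernofsky [8]. These results strengthen the start of the chain but do not remove its later steps. Our proof uses no scheduling problem. We do retain two ideas from [4]: detecting a repeated pull through its discounted count, and tailoring the link function.

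The closest precedent for our reduction is due to Assos, Dagan and Daskalakis [1], who reduce Hamiltonian cycle to planning against fictitious play. Their setting allows two arbitrary payoff matrices. Here the opponent affects payoffs only through one number, and does so monotonically. To encode a graph under this constraint, we label its vertices by numbers with distinct differences, a classical device (see Babai and Sós [2]).

The graph in Section 4 is essentially the reduced graph of [4], and its paths are versions of their "synchronizing" strategies. Our contribution there is the correctness proof and the faster evaluation.

## 2 The Model of Human-vs-GenAI Competition

**Basic Setup.** We use the model of [4]. There are $T$ rounds and $k$ topics, called *arms*. Arm $i$ has a mean $\mu_i$, a cost $c_i\in[0,1]$, a discounting factor $\gamma_i\in[0,1]$, and a positive decreasing *shrinkage function* $g_i$. A deterministic strategy is a sequence $\mathbf b\in([k]\cup\{\emptyset\})^T$, where $\emptyset$ is a pause.

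**The GenAI.** The discounted count of arm $i$ is
$$N_i(t)=\sum_{s\le t:\ b_s=i}\gamma_i^{\,t+1-s}.$$
Its *generative mean* in round $t$ is $\mu_i-g_i(N_i(t-1))$. The GenAI plays an arm with the largest generative mean, and we denote this value by
$$M_t=\max_{i\in[k]}\big(\mu_i-g_i(N_i(t-1))\big).$$

**Utilities.** All means and generative means lie in a bounded interval of nonnegative reals. A *link function* $\sigma(x,y)\in[0,1]$ on this interval is increasing in $x$, decreasing in $y$, and satisfies $\sigma(x,y)+\sigma(y,x)=1$. A pause earns $0$, and the human maximizes
$$u_T(\mathbf b)=\sum_{t:\ b_t\ne\emptyset}\big(\sigma(\mu_{b_t},M_t)-c_{b_t}\big).$$
Randomizing only averages these values, so we consider deterministic strategies throughout.

## 3 Hardness in Time-Sensitive Domains: $\gamma<1$

**Theorem 3.1.** *Finding a deterministic optimal strategy for the human is NP-hard. This holds even if $T=k+1$ and all arms have*
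$$c=\tfrac14,\qquad \gamma=\tfrac12,\qquad g(n)=\frac1{1+4n}.$$

The randomized exponential time hypothesis asserts that 3-SAT requires exponential time even for bounded-error randomized algorithms. It therefore excludes polynomial time algorithms for NP-hard problems, and Theorem 3.1 implies both cases of [4, Theorem 3.1].

### 3.1 The Reduction

Let $G=([k],E)$ be a directed graph without loops, with $k\ge2$. Take $T,c,\gamma,g$ as in the theorem, and set
$$\mu_i=1+\frac{2^{\,i-k}}6,\qquad D=\{0,1\}\cup\big\{\mu_j-\mu_i+\tfrac13:\ (i,j)\in E\big\}.$$
Define an odd function $\varphi$, and a link function on $[0,2]^2$, by
$$\varphi(z)=z-\tfrac12\operatorname{dist}(z,D)\quad(z\ge0),\qquad \sigma(x,y)=\tfrac12+\tfrac14\varphi(x-y).\tag{1}$$

The idea is that the GenAI copies the human's latest topic. As long as she pulls new arms, pulling $j$ right after $i$ gives her a lead of $\mu_j-\mu_i+\frac13$ over the GenAI. These leads telescope, so the order of the intermediate arms would be irrelevant under a linear link. The distance term in (1) penalizes exactly the steps that are not edges. Repeating an arm is also penalized, because the earlier pull still counts toward the GenAI's training. Appendix A turns this into the following statement.

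**Lemma 3.2.** *Every strategy has utility at most $(2T+1)/6$. Equality holds if and only if $b_1,\dots,b_{k+1}$ traverses a Hamiltonian cycle of $G$, starting and ending at $k$.*

### 3.2 Fixing the Link Function

As in [4], the link function above depends on the instance. Although Theorem 3.1 does not require it, this dependence can be removed by changing only the means and the set $D$.

**Proposition 3.3.** *Theorem 3.1 holds with one fixed Lipschitz link function, so that the input consists of the means alone.*

## 4 An Algorithm for Time-Insensitive Domains: $\gamma=1$

Now let $\gamma_i=1$ for all $i$. Then $M_t$ never decreases, and it starts at $y_0=\max_i(\mu_i-g_i(0))$.

If $\sigma(\mu_i,y_0)<c_i$, put $n_i=0$. Otherwise let $n_i$ be the *exit pull* of arm $i$, the least integer $r\ge0$ with $\sigma(\mu_i,\mu_i-g_i(r))<c_i$. The *long horizon setting* of [4] is the case
$$n:=\sum_i n_i\le T.$$
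We count arithmetic operations and evaluations of $\sigma$ and $g_i$ at unit cost.

**Theorem 4.1.** *In the long horizon setting, an optimal strategy can be found in $O(Tk)$ time.*

For $1\le r\le n_i$, call the $r$-th pull of arm $i$ a *job*, and give it the *level* $\mu_i-g_i(r)$. Number the jobs $1,\dots,n$ by nondecreasing level, keeping the jobs of each arm in their natural order. For a job $q$ of arm $i$, define:

- $y_q$, the larger of $y_0$ and the level of $q$;
- $\pi(q)$, the preceding job of arm $i$, or $0$ if there is none;
- $w_q(y)=\max\{0,\ \sigma(\mu_i,y)-c_i\}$, a nonincreasing function of $y$.

Form an acyclic graph on $\{0,\dots,n\}$ with an edge $p\to q$ whenever $\pi(q)\le p<q$. Give this edge the weight
$$W(p,q)=w_q(y_p)+\sum_{p<j<q}w_j(y_q).\tag{2}$$
The edge stands for doing job $q$, which raises the GenAI from $y_p$ to $y_q$, and then doing the skipped jobs, which raise it no further.

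**Algorithm 1.**

1. Find a maximum-weight path $0=q_0<q_1<\dots<q_m$, allowing $m=0$.
2. For $s=1,\dots,m$, schedule job $q_s$ and then jobs $q_{s-1}+1,\dots,q_s-1$. Pause in all remaining rounds.
3. Replace all pulls that have negative utility in this schedule by pauses.

Appendix B proves that this algorithm is optimal.

## 5 Discussion and Future Work

Hardness in time-sensitive domains does not require topics to differ in how they age or how they are learned. It already arises because the GenAI follows the latest topic while retaining a trace of earlier ones.

Like the reductions in [4], ours uses exponentially small utility differences and a specially designed link function. It therefore concerns exact optimization, and it does not settle the complexity for a prescribed link such as Bradley–Terry. That case is a natural next question.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.1

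The construction has three properties.

- **(P1)** All means lie in $(1,\frac76]$, and $\mu_k$ is the unique largest.
- **(P2)** $D$ is closed, and $\{0,1\}\subseteq D\subseteq\{0,1\}\cup[\frac16,\frac12]$.
- **(P3)** For $i\ne j$, we have $\mu_j-\mu_i+\frac13\in D$ if and only if $(i,j)\in E$.

The first two are immediate. The third holds because a nonzero difference $2^j-2^i$ determines the pair $(i,j)$.

**The instance is valid.** Since $0<g\le1$, all means and generative means lie in $[0,2]$. Distance to $D$ is $1$-Lipschitz and vanishes at $0$, so $\varphi$ is strictly increasing and $|\varphi(z)|\le|z|$. As $\varphi$ is also odd, $\sigma$ is a link function.

**Proof of Lemma 3.2.** We begin with three bounds. For a pull in round $t$, write $z_t=\mu_{b_t}-M_t$.

**(a)** *The pull earns at most $(1+z_t)/4$, with equality exactly when $z_t\in D$.*

All counts are below $1$, so $M_t\le\frac76-g(1)<1$ and $z_t>0$. The pull earns $(1+\varphi(z_t))/4$, and the claim follows from (1).

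**(b)** *We have $M_t\ge\mu_k-1$, with equality for $t=1$.*

This holds because $g\le g(0)=1$.

**(c)** *After a pull in round $t<T$, we have $M_{t+1}\ge\mu_{b_t}-\frac13$. The inequality is strict if $b_t$ was pulled earlier. It is an equality if $b_1,\dots,b_t$ are distinct arms.*

Indeed, $g(\frac12)=\frac13$, and $N_{b_t}(t)\ge\frac12$ with equality exactly for a first pull. If the arms so far are distinct, every other arm has count at most $\frac14$. Its generative mean is then at most $\frac76-\frac12<\mu_{b_t}-\frac13$.

*The upper bound.* Consider a run of $m$ consecutive pulls, in rounds $s,\dots,e$. By (b) and (c),
$$\sum_{t=s}^e z_t=(\mu_{b_e}-M_s)+\sum_{t=s}^{e-1}(\mu_{b_t}-M_{t+1})\le1+\frac{m-1}3.\tag{3}$$
By (a), the run earns at most $(2m+1)/6$. A strategy with $p$ pauses has at most $p+1$ maximal runs, so
$$u_T(\mathbf b)\le\frac{2(T-p)+(p+1)}6=\frac{2T+1-p}6.$$

*Equality gives a Hamiltonian cycle.* Suppose $u_T(\mathbf b)=(2T+1)/6$. Then there are no pauses, every $z_t$ lies in $D$, and (3) is tight term by term for the run $1,\dots,T$.

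Tightness of the first term gives $b_T=k$. Tightness of the others shows, by (c), that $b_1,\dots,b_k$ are distinct and that
$$z_{t+1}=\mu_{b_{t+1}}-\mu_{b_t}+\tfrac13\qquad(1\le t\le k).\tag{4}$$
Also $z_1=\mu_{b_1}-\mu_k+1>\frac56$, so (P2) forces $z_1=1$ and $b_1=k$. Consecutive arms are thus different, and (4) and (P3) show that each $(b_t,b_{t+1})$ is an edge. Hence $\mathbf b$ traverses a Hamiltonian cycle.

*A Hamiltonian cycle gives equality.* Traverse the cycle from $k$ to $k$. By (b) and (c), we have $z_1=1$ and (4) holds. So every $z_t$ lies in $D$, and $\sum_t z_t=1+k/3$. By (a), the utility is $(T+1+k/3)/4=(2T+1)/6$. ∎

The instance is specified by $O(k^2)$ rationals of $O(k)$ bits each, and it can be built in polynomial time. By Lemma 3.2, we can decide whether $G$ is Hamiltonian by checking whether an optimal strategy traverses a Hamiltonian cycle. This proves Theorem 3.1. ∎

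### A.2 Proof of Proposition 3.3

The argument above used the means and $D$ only through (P1)–(P3). Fix
$$C=\Big\{\sum_{r\ge1}d_r13^{-r}:\ d_r\in\{-1,0,1\}\Big\},\qquad D=\{0,1\}\cup\big(\tfrac13+C\big).$$
The set $C$ is compact and lies in $[-\frac1{12},\frac1{12}]$, so (P2) holds. Formula (1) now defines a fixed Lipschitz link function.

Let $G$ be an undirected graph on $k\ge3$ vertices, with each edge read in both directions. We may assume that $G$ is not complete. List its nonadjacent pairs as $\{v_r,v_r'\}$ for $r=1,\dots,\ell$, and relabel the vertices so that $v_1=k$. Set
$$\mu_i=\frac{13}{12}+\sum_{r=1}^{\ell}\big(\mathbb I(i=v_r)-\mathbb I(i=v'_r)\big)13^{-r}.$$
These numbers lie in $(1,\frac76)$ and have $O(k^2)$ bits.

Base-$13$ expansions with digits in $\{-2,\dots,2\}$ are unique and are ordered lexicographically, because $4\sum_{r\ge1}13^{-r}<1$. Hence $\mu_k$ is the unique largest mean, which gives (P1). Moreover, for $i\ne j$, the difference $\mu_j-\mu_i$ lies outside $C$ exactly when one of its digits is $\pm2$. This happens exactly when $\{i,j\}$ is a listed pair, which gives (P3). ∎

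## Appendix B: Proof of Theorem 4.1

We use two facts that follow directly from the definition of $M_t$.

- **(F1)** Replacing some pulls by pauses increases no $M_t$, so each remaining pull earns at least as much as before.
- **(F2)** If every pull of a strategy is a job, then $M_t=y_p$, where $p$ is the largest job done before round $t$, or $0$ if there is none.

**No strategy earns more than the best path.** By the definition of $n_i$, any pull that is not a job has negative utility. By (F1), we may assume that there are no such pulls.

Call a job a *record* if, when it is done, its number exceeds those of all jobs done earlier. Let $q_1<\dots<q_m$ be the records, and put $q_0=0$. The job $\pi(q_s)$, if there is one, is done before $q_s$, so $\pi(q_s)\le q_{s-1}$. Thus $q_0,\dots,q_m$ is a path.

By (F2), job $q_s$ earns at most $w_{q_s}(y_{q_{s-1}})$. Any other job $j$ that is done satisfies $q_{s-1}<j<q_s$ for some $s$. It is done after $q_s$, since all jobs done before $q_s$ are at most $q_{s-1}$. It therefore earns at most $w_j(y_{q_s})$. All terms in (2) are nonnegative, so the total utility is at most $\sum_sW(q_{s-1},q_s)$.

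**Algorithm 1 earns at least the weight of its path.** Step 2 respects the order of each arm's jobs, because $\pi(q_s)\le q_{s-1}$. It uses at most $n\le T$ rounds. By (F2), job $q_s$ faces the value $y_{q_{s-1}}$, and jobs $q_{s-1}+1,\dots,q_s-1$ face $y_{q_s}$. The path weight is therefore the total utility of the nonnegative pulls in this schedule. Step 3 keeps exactly those pulls, and by (F1) none of them loses value.

**Running time.** Listing the jobs and merging the $k$ sorted lists takes $O(Tk)$ time. The graph has $\sum_q(q-\pi(q))\le kn$ edges, since the sum over the jobs of one arm telescopes to at most $n$. The best weight of a path from $0$ to $q$ satisfies
$$F(0)=0,\qquad F(q)=\max_{\pi(q)\le p<q}\big(F(p)+W(p,q)\big).$$
For each $q$, scan $p$ downward from $q-1$ and maintain the sum in (2). Each edge then costs $O(1)$. Tracing back from a maximizer of $F$ and carrying out Steps 2 and 3 takes $O(T)$ time. The total is $O(Tk)$. ∎
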